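# Interdependent Security Games on Trees Are UEOPL-Hard under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding one Nash equilibrium of a generalized interdependent-security game (an α-IDS game, as defined by Chan and Ortiz) whose network is a tree. The problem is easy if all players exhibit strategic complementarity (SC), or if all exhibit strategic substitutability (SS). We show that mixing the two types makes it hard. Every problem in the class UEOPL reduces, in time $n^{O(\log n)}$, to computing an exact or exponentially accurate equilibrium of an SC+SS game on a tree of maximum degree three. This holds even if each player transfers risk to all of its neighbors with the same probability. The reduction also applies to two-action polymatrix games on such trees, for which the published hardness result needs twenty actions. Hence neither problem has a polynomial-time algorithm unless all of UEOPL can be solved in quasi-polynomial time. Our main tool is a two-action polymatrix tree with $b^{O(\log b)}$ players whose best-response curve, although made of horizontal and vertical segments, follows a slanted line to within $2^{-b}$.

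## 1 Introduction

In an *interdependent security (IDS) game* [2, 3], agents decide whether to pay for protection against a loss that may start at home or arrive from an unprotected neighbor. Chan and Ortiz [1] generalized the model by letting protection block part of the incoming risk.

As an example, consider firms in a supply chain, each deciding whether to secure its computers. A firm whose tools stop only local infections wants to invest when its partners do. It is an *SC player*. A firm whose tools also stop incoming infections wants to invest when its partners do not. It is an *SS player*. Suppose that the chain has no cycles, that each firm has at most three partners, and that an unprotected firm endangers all of its partners equally. Can we compute a stable outcome?

Chan and Ortiz give an efficient algorithm for one equilibrium when all players are SC. For mixed populations, their hardness results concern pure equilibria and the set of all equilibria, which leaves open the cost of finding a single mixed equilibrium. Two natural sources of tractability are *uniform transfers*, which drive the algorithms of [1, 3] on complete graphs, and *tree structure*, which drives dynamic programming for graphical games [4]. *We show that, under a standard type of complexity assumption, the two together do not suffice.*

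Table 1: Complexity of finding one equilibrium on a tree

| Game type | Complexity | Source |
|:--|:--|:--|
| SC α-IDS | Polynomial | [1] |
| SS α-IDS | Polynomial | Proposition 1 |
| Two-action graphical, on a path | Polynomial | [6] |
| Twenty-action polymatrix | PPAD-complete | [8] |
| SC+SS α-IDS, uniform transfers, degree 3 | UEOPL-hard* | Theorem 1 |
| Two-action polymatrix, degree 3 | UEOPL-hard* | Theorem 1 |

\*Under reductions running in time $n^{O(\log n)}$.

The question for two-action trees goes back to Kearns, Littman and Singh [4], who compute an ε-equilibrium on bounded-degree trees in time polynomial in the game size and $1/\varepsilon$ (see also [7]). An exact polynomial-time algorithm was proposed in [5]. Elkind, Goldberg and Goldberg [6] showed that it fails, solved the case of paths, and ruled out a family of dynamic programs. The nearest earlier result is that of Deligkas, Fearnley and Savani [8], who prove PPAD-hardness on trees with twenty actions per player. We know of no published hardness result for two actions.

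The last stage of our reduction looks for a crossing of curves. Hollender, Maystre and Risse [10] proved UEOPL-hardness for crossings of curves given by circuits. Our task is to draw suitable curves with a tree, which can only shear and add them. Our contributions, listed in Table 1, are as follows.

- We show that uniform-transfer SC+SS games on trees can simulate two-action polymatrix tree games. This is where both player types are needed.
- We construct a tree of quasi-polynomial size that draws a regular staircase with exponentially many steps, and therefore approximates a slanted line.
- We use slanted lines to draw derivatives of functions computed by shallow circuits, and with these we encode any UEOPL instance.

The reduction is not polynomial, and we do not prove PPAD-hardness. The assumption we need is that UEOPL has no quasi-polynomial-time algorithm. It is weaker than the exponential-time hypothesis for UEOPL used by Batziou et al. [11], who also discuss cryptographic evidence for the hardness of the class.

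## 2 α-IDS games on trees: preliminaries, models, and solution concepts

In an *α-IDS game* [1], player $i$ has a direct risk $p_i$, a cost-to-loss ratio $R_i$, and a probability $\alpha_i$ that investing fails to block a transfer. If $j$ does not invest, it transfers the bad event to $i$ with probability $q_{ji}$. Let $x_j$ be the probability that $j$ invests, and normalize all losses to 1. The transfer risk of $i$ and its expected costs of investing and not investing are

$$r_i=1-\prod_j\bigl(1-(1-x_j)q_{ji}\bigr),\qquad M_i(1)=R_i+\alpha_ir_i,\qquad M_i(0)=p_i+(1-p_i)r_i .$$

Player $i$ is *SC* if $\alpha_i>1-p_i$ and *SS* if $\alpha_i<1-p_i$. The game has *uniform transfers on a graph* if $q_{ij}=\delta_i$ for all neighbors $j$ of $i$, and $q_{ij}=0$ otherwise. (The uniform-transfer games of [1] are the case of a complete graph.) In an *ε-NE*, no player can lower its expected cost by more than ε. Every exact Nash equilibrium (NE) is an ε-NE.

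**Definition** In a *linear tree game*, each vertex $v$ of a tree chooses a value $z_v$ in a bounded interval. Its *drift* is $c_v+\sum_{u\sim v}a_{vu}z_u$, with all $a_{vu}\neq0$. At an equilibrium, $z_v$ is at its upper endpoint if the drift is positive, and at its lower endpoint if the drift is negative.

This is a two-action polymatrix game. The actions are the two endpoints, $z_v$ is the expected action, and the drift is the payoff difference. In particular, an equilibrium exists.

**Definition** [9] An instance of UniqueEOPL consists of circuits $S,P$ from bit strings to bit strings of the same length, and a circuit $V$ with nonnegative integer values. They satisfy $P(\mathbf 0)=\mathbf 0\ne S(\mathbf 0)$ and $V(\mathbf 0)=0$. A solution is one of the following.

- (U1) $v$ with $P(S(v))\ne v$.
- (UV1) $v\ne S(v)$ with $P(S(v))=v$ and $V(S(v))\le V(v)$.
- (UV2) $v\neq\mathbf 0$ with $S(P(v))\ne v$.
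- (UV3) $v\ne v'$ with $v\neq S(v)$ and $v'\ne S(v')$, such that $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

UEOPL is the class of problems that reduce to this one in polynomial time. It contains simple stochastic games and the P-matrix linear complementarity problem [9].

We also use a standard fact about linear programming [13].

**Fact 1** *There is a polynomial π with the following property. If a rational linear system has bit size $s$, and some point violates each constraint by at most $2^{-\pi(s)}$, then the system is feasible. A solution can be found in polynomial time.*

## 3 Computational results for α-IDS games on trees

**Theorem 1** *UniqueEOPL instances of size $n$ reduce in time $n^{O(\log n)}$ to each of the following problems on trees of maximum degree three:*

*(a) finding an exact NE of a two-action polymatrix game;*

*(b) finding an ε-NE of a uniform-transfer SC+SS α-IDS game, where ε is given in binary.*

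**Corollary 1** *If either problem has a polynomial-time, or even quasi-polynomial-time, algorithm, then every problem in UEOPL has a quasi-polynomial-time algorithm.*

High accuracy is essential in (b), because of the algorithm of [4]. Sections 3.1–3.4 prove the theorem.

### 3.1 Drawing curves with trees

We view a set $G\subseteq\mathbb R^2$ as the correspondence $G(x)=\{y:(x,y)\in G\}$. A function with jumps is identified with its graph, with each jump filled by a vertical segment. Thus $\operatorname{step}(x)$ is $0$ for $x<0$, is $[0,1]$ at $x=0$, and is $1$ for $x>0$.

An *expression* is built from the curves $\operatorname{step}(x-c)$ by two operations, with rational constants:

$$(aG+bH+c)(x)=\{ay+by'+c:\ y\in G(x),\ y'\in H(x)\},$$
$$G\triangleright H=\{(x+t,y):\ y\in G(x),\ t\in H(y)\}.$$

When $H$ is a function, $G+H$ shears $G$ vertically and $G\triangleright H$ shears it horizontally. A subexpression used twice counts twice toward the size. An invertible affine change of the input costs only a constant factor in size. Indeed, it can be pushed to the leaves using $(G\triangleright H)(ax+b)=\bigl(G(a\,\cdot+b)\triangleright (H/a)\bigr)(x)$.

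A *run* assigns an input and an output to every subexpression, consistently with these rules. A *zero run on $[x_-,x_+]$* is a run whose input $x\in[x_-,x_+]$ and output $z$ satisfy

$$z=0,\qquad\text{or}\qquad x=x_-\text{ and }z\ge0,\qquad\text{or}\qquad x=x_+\text{ and }z\le0.\tag{1}$$

Expressions describe the best-response curves of subtrees studied in [4, 6]. The next proof uses the familiar copying gadget of [12].

**Lemma 1** *Given an expression and an interval, we can construct in polynomial time a linear tree game of maximum degree three, each of whose equilibria yields a zero run.*

**Proof** Define an output bound $\|E\|$ by $\|\operatorname{step}\|=1$, $\|aG+bH+c\|=|a|\|G\|+|b|\|H\|+|c|$ and $\|G\triangleright H\|=\|G\|$. For each subexpression $E$ we build a rooted subtree. The value $x\in[-A,A]$ of its parent is the input, and the value $y$ of its root is the output.

- For $\operatorname{step}(x-c)$, use a leaf $y\in[0,1]$ with drift $x-c$.
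- For $aG+bH+c$, the root has $|y|\le\|E\|+1$ and drift $x-x'$. Its child has $|x'|\le A+1$ and drift $y-(ay_G+by_H+c)$. The subtrees for $G$ and $H$ hang from $x'$. Terms with coefficient zero are omitted.
- For $G\triangleright H$, the root has $|y|\le\|E\|+1$ and drift $x-x'-y_H$. Its child has $|x'|\le A+\|H\|+1$ and drift $y-y_G$. The subtree for $H$ hangs from $y$, and that for $G$ from $x'$.

Consider the last two cases, and assume by induction that the smaller subtrees are correct. If $y$ were at its upper endpoint, then $x'$ would be too, making the drift of $y$ negative. The lower endpoint is excluded in the same way. So the drift of $y$ is zero. This puts $x'$ in the interior of its interval, so its drift is also zero. These two equations are the rule for $E$.

Finally, attach the whole tree, with output $z$, to a player $x\in[x_-,x_+]$ with drift $-z$. □

**Lemma 2** *Finding an equilibrium of a linear tree game of maximum degree three reduces in polynomial time to finding an ε-NE, with ε in binary, of a uniform-transfer α-IDS game on the same tree.*

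**Proof** First factor $a_{vu}=e_vf_u$. This is possible because these equations link the unknowns along the bipartite double cover of the tree, which is a forest.

Translate $f_uz_u$ to a variable $\xi_u$ with range $[0,w_u]$. The drift of $v$ becomes $e_v(\sum_{u\sim v}\xi_u-\theta_v)$ for some $\theta_v$. If $e_vf_v>0$, a sum above $\theta_v$ forces $\xi_v=w_v$, and a sum below it forces $\xi_v=0$. If $e_vf_v<0$, the two conclusions are exchanged.

Let $W\geq1$ bound all $w_v$ and $|\theta_v|$, and let $\mu>0$ be small. Set $\alpha_v=1$ if $e_vf_v>0$, and $\alpha_v=9/10$ otherwise. Set

$$p_v=\tfrac1{20},\qquad\delta_v=\mu w_v,\qquad R_v=p_v+(1-p_v-\alpha_v)\mu\theta_v,\qquad\varepsilon=\mu^4/20 .$$

Reading $\xi_u=(1-x_u)w_u$, we have

$$M_v(1)-M_v(0)=(1-p_v-\alpha_v)(\mu\theta_v-r_v),\qquad\Bigl|r_v-\mu\sum_{u\sim v}\xi_u\Bigr|\le3\mu^2W^2 .$$

At an ε-NE, either $|\mu\theta_v-r_v|\le\mu^2$, or $v$ plays its worse action with probability at most $\mu^2$. So $\xi$ satisfies one of the three linear equilibrium alternatives of each player (zero drift, upper endpoint, lower endpoint) up to error $4\mu W^2$. For a suitable μ of polynomial bit length, Fact 1 gives an exact equilibrium. □

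### 3.2 Staircases with exponentially many steps

Every expression draws only horizontal and vertical segments. We now show that it can still imitate a slanted line. Say that $E$ *η-approximates* Γ if every point of $E$ is within distance η of Γ in the maximum norm. Let

$$\operatorname{St}_T(x)=\sum_{i=0}^{T-1}\operatorname{step}(x-i).$$

**Theorem 2** *For $b\ge2$ and $T\le2^b$, an expression that $2^{-b}$-approximates $\operatorname{St}_T$ can be constructed in time $b^{O(\log b)}$.*

We square the number of steps repeatedly. The difficulty is that opposite jumps do not cancel: $\operatorname{step}-\operatorname{step}$ contains the *whisker* $\{0\}\times[-1,1]$. We need a way to remove whiskers.

Fix $M\ge16$ and put $c=1/(2M)$. A *grid set* is a finite union of horizontal and vertical segments and rays with endpoints in $(c\mathbb Z)^2$.

If $E,E'$ η-approximate grid sets $\Gamma,\Gamma'$, with $\eta<c/4$, then $E+E'$ $2\eta$-approximates $\Gamma+\Gamma'$. To see this, take the two nearby points of Γ and Γ′. If a multiple of $c$ lies between their abscissas, slide both to it along their sets. Otherwise, slide one to the abscissa of the other. The same argument applies to $\triangleright$.

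**Lemma 3 (Cleaning Lemma)** *Let $c\le w\le11$. Let $Y\subset c\mathbb Z$ be an arithmetic progression, and let $X$ be a union of at most three progressions. Assume that all have at most $M$ terms and differences $O(1)$, and that distinct points of $X$ are more than $12w$ apart.*

*Let Γ be a grid set whose part in each strip $|y-y_0|<c$, $y_0\in Y$, consists of segments $\{x_0\}\times(y_0-c,y_0+c)$ with $x_0\in X$. Let $\Gamma^*$ be Γ together with the whiskers $[x_0-w,x_0+w]\times\{y_0\}$ on these segments.*

*Then, for $\varepsilon<c/4$, an $\varepsilon^{O(1)}$-approximation of $\Gamma^*$ can be turned into an ε-approximation of Γ. We use it once, along with $O(\log(1/\varepsilon))$ staircases of at most $M$ steps and accuracy $\varepsilon^{O(1)}$. The same holds with the axes exchanged.*

Appendix A contains the proof.

**Proof of Theorem 2** Let $1\le N\le M$. We build $\operatorname{St}_{10NM}$ from staircases with at most $M$ steps, using a bounded number of operations and cleanings. Write

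$$\sigma(x)=\frac1M\sum_{j=1}^M\operatorname{step}\Bigl(x-\frac{j-1/2}{M}\Bigr),\qquad C_p[a](x)=\sum_{i=0}^{N-1}\operatorname{step}(x-a-pi).$$

Our curves will be paths with $N$ periods between two infinite ends. We describe one period by its vertices. The symbol $\sim$ marks a translated or reflected copy of the fine staircase σ.

**Deleting an edge.** Suppose that each period has a horizontal edge of length $w\le11$, joining a vertical edge below to a vertical edge above. Suppose also that its line meets no other part of the path. Shear by an $N$-step staircase with jumps at these lines, so as to align the two vertical edges.

This deletes the edge but leaves a whisker of half-length $w$. The abscissas of the whiskers' centers form a progression, whose difference is an integer in all our uses. Split the periods into 140 residue classes. Within a class, the abscissas coincide or are at least $140>12w$ apart, so Lemma 3 removes the whiskers one class at a time. Vertical edges are deleted symmetrically.

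**Making many copies of σ.** Start with $20N\operatorname{step}\triangleright3(C_{20}[0]-C_{20}[10])$. Its period is

$$(0,0),(3,0),(3,10),(0,10),(0,20).$$

Add $\sigma(x-1)$. This single staircase acts on all periods, and gives

$$(0,0),(1,0)\sim(2,1),(3,1),(3,11),(2,11)\sim(1,10),(0,10),(0,20).$$

The second copy of σ is traversed leftward, and we trade it for a rightward copy. Apply $\triangleright\,3(C_{20}[15]-C_{20}[5])$. The part after $(3,1)$ becomes

$$(3,5),(0,5),(0,11),(-1,11)\sim(-2,10),(-3,10),(-3,15),(0,15),(0,20).$$

Add $1-\sigma(x+2)$, and then apply $\triangleright\,3(C_{20}[14]-C_{20}[8])$. The same part becomes

$$(3,5),(0,5),(0,8),(-3,8),(-3,11),(-6,11),(-6,14),$$
$$(-3,14),(-3,16),(-2,16)\sim(-1,15),(0,15),(0,20).$$

The edge at height 11 now carries vertical whiskers of half-length $1/M$, at the abscissas $-5+(j-\frac12)/M$. These $M$ vertical lines cross the path only on horizontal edges, at heights $11+20i$, $14+20i$ and $1$ (the left end). Lemma 3 removes the whiskers.

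Delete the leftward edges at heights 5, 8 and 11, and apply $\triangleright\,C_{20}[3]$. We obtain the graph of a function, with period

$$(0,0),(1,0)\sim(2,1),(3,1),(3,3),(4,3),(4,14),(7,14),(7,16),(8,16)\sim(9,15),(10,15),(10,20).$$

Delete the jumps at $x=3,4,7,10$. The two ends have acquired the stray terms $1-\sigma(x+2)$ and $\sigma(x-10N-1)$. Subtract these, and clean the resulting whiskers, which are all centered at height 0. What remains is

$$\sum_{i=0}^{N-1}\bigl[\sigma(x-10i-1)-\sigma(x-10i-8)\bigr].$$

**Turning descents into ascents.** Add $C_{10}[6+c]-C_{10}[10]$. Each period now crosses the band $1<y<2$ twice: up a vertical edge at $x=6+c$, and down the staircase over $[8,9]$. Apply

$$\triangleright\ \frac1M\sum_{j=1}^{M-1}\operatorname{step}\Bigl(y-1-\frac jM\Bigr).$$

The vertical edge becomes the ascent $1+\sigma(x-6)$. The descent becomes a vertical edge at $x=9-c$, with horizontal whiskers of half-length $1/M$.

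Add $C_{10}[8]-C_{10}[9.5]$, which lifts these whiskers to the heights $2+j/M$, $1\le j<M$. The band $2<y<3$ is crossed only by the vertical edges at $8+10i$ and $9-c+10i$. Since $1-c>12/M$, Lemma 3 removes the whiskers.

Delete the jumps at $x=8,\ 9-c,\ 9.5,\ 10$. This leaves $\sum_{i=0}^{2N-1}\sigma(x-5i-1)$. The sum of its translates by $0,\dots,4$ is $\sum_{i=1}^{10N}\sigma(x-i)$, an affine image of $\operatorname{St}_{10NM}$.

**Size.** Let $Z(M,k)$ be the size needed to $2^{-k}$-approximate any staircase with at most $M$ steps. A staircase with at most $M^2$ steps is a sum of at most one staircase with $10NM$ steps and at most ten with at most $M$ steps. So, for an absolute constant $K$ and all $k\ge\log_2(16M)$,

$$Z(M^2,k)\le Kk\cdot Z(M,Kk).$$

Also $Z(16,k)=O(1)$. After $O(\log b)$ squarings the size is $b^{O(\log b)}$. All accuracies and constants have $b^{O(1)}$ bits. □

Say that $E$ *computes $f$ within ε* if $|y-f(x)|\le\varepsilon$ for all $(x,y)\in E$. A rescaled staircase computes the *ramp* $\min(1,\max(0,x))$ within $2^{-b}$, at size $b^{O(\log b)}$. Any continuous piecewise-linear function that is constant outside a bounded interval is a constant plus a linear combination of rescaled ramps, one per piece. The rest of the reduction uses polynomially many ramps of accuracy $2^{-\mathrm{poly}(n)}$, so it has size $n^{O(\log n)}$.

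### 3.3 Drawing functions given by circuits

A tree cannot compose two functions directly. It can, however, apply the chain rule.

**Lemma 4 (Folding Lemma)** *Let $\Lambda\ge1$ and $0<\varepsilon<1$. Let $\varphi,g$ be Λ-Lipschitz and piecewise linear, with $|g|\le\Lambda$. Suppose that the value of φ at each of its breakpoints is at distance at least $1/\Lambda$ from the support of $g$.*

*Let $E_g$ compute $g$ within $\varepsilon/(4\Lambda)$, and let $E_\varphi$ compute φ within $\varepsilon^2/(64\Lambda^4)$. Then one copy of $E_g$ and two of $E_\varphi$ suffice to compute $\varphi'(x)g(\varphi(x))$ within ε.*

**Proof** Put $\tau=\varepsilon/(8\Lambda^4)$ and use
$$\bigl[(E_\varphi\triangleright(-\tau E_g))-E_\varphi\bigr]/\tau .$$
A run at $x$ contains $y\in E_\varphi(x+\tau a)$ with $a\in E_g(y)$. Since $|a|\le2\Lambda$, we have $|y-\varphi(x)|\le3\Lambda^2\tau$. Hence $|a-g(\varphi(x))|\le5\varepsilon/(8\Lambda)$.

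The output is within $\varepsilon/4$ of $q=(\varphi(x+\tau a)-\varphi(x))/\tau$. If the closed interval between $x$ and $x+\tau a$ has no breakpoint, then $q=\varphi'(x)a$. Otherwise $g(\varphi(x))=0$ and $|q|\le\Lambda|a|$. In both cases the total error is at most $7\varepsilon/8$. □

Call a family of circuits *shallow* if it has fan-in two and logarithmic depth, and can be constructed in polynomial time. Addition, multiplication and comparison have shallow circuits [14].

**Lemma 5** *Let $f$ be piecewise linear, possibly with jumps, with integral zero. Suppose that its values and support are bounded by $2^{\mathrm{poly}(n)}$. Suppose also that shallow circuits evaluate $\Phi(x)=\int_{-\infty}^xf$ at dyadic points, to any polynomial number of bits.*

*Then, for any $\varepsilon=2^{-\mathrm{poly}(n)}$, we can ε-approximate the graph of $f$ using polynomially many operations and ramps of accuracy $2^{-\mathrm{poly}(n)}$.*

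**Proof** Let $\operatorname{tent}(x)=\max(0,1-|x|)$ and $w(x)=\operatorname{tent}(x-2)-\operatorname{tent}(x+2)$. For a predicate $\Pi$ on $\{0,\dots,2^r-1\}$, with $r=\mathrm{poly}(n)$, and for $\lambda\le1/8$, define the *signal*

$$W_{\Pi,\lambda}(x)=\sum_{i:\,\Pi(i)}w\bigl((x-i)/\lambda\bigr).$$

**Literals.** Suppose that $g$ is odd about $a$ and is supported within distance $p/2-1/8$ of $a$. Let $\varphi(x)=x$ on $[a-p/2,a+p/2]$. Let φ have slope $-1$ on the next interval of length $p$, and be constant elsewhere. Then

$$\varphi'(x)g(\varphi(x))=g(x)+g(x-p),$$

which is odd about $a+p/2$.

Start from $w(8x)$, and double in this way for $p=1,2,\dots,2^{r-1}$, omitting $p=2^j$. This gives the signal of "bit $j$ is 0" with $\lambda=1/8$. A translation gives the opposite literal. Each doubling uses the previous expression once, and costs $O(1)$ bits of its accuracy.

**Gates.** Take $\varphi=(W_{\Pi,\lambda}+W_{\Pi',\lambda})/2$ and $g(y)=\operatorname{tent}(6-8y)$. The support of $g$ is $[5/8,7/8]$, while the breakpoint values of φ lie in $\{0,\pm\frac12,\pm1\}$. So Lemma 4 applies.

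The function φ exceeds $1/2$ only near points $i+2\lambda$ for which both predicates hold. There $\varphi(i+2\lambda+s)=1-|s|/\lambda$. Hence

$$\varphi'(x)g(\varphi(x))=-\lambda^{-1}W_{\Pi\wedge\Pi',\,\lambda/8}(x-2\lambda).$$

To negate a signal, subtract it from the all-true signal of the same width, which we build by doubling.

Write a shallow circuit as a complete NAND tree of depth $D=O(\log n)$ on literals. Each layer multiplies the size, and the required number of bits, by at most a constant, apart from additive polynomial terms. We therefore obtain its signal with $\lambda=8^{-D-1}\ge1/\mathrm{poly}(n)$.

Split the indices into residue classes modulo $1/\lambda$, build a signal for each class, and rescale and add them. This computes $\sum_{i:\,\Pi(i)}w(x-i)$ for every shallow predicate Π.

**Numbers.** Translate $f$ so that its support lies in $[1,\infty)$, and let $h\le\varepsilon/4$ be a power of two. Apply the preceding construction to each bit of a sufficiently accurate value of $\Phi(ih)$. A linear combination of the results computes, within ε, the function

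$$-\frac1{4h}\sum_i\Phi(ih)\,w(x/h-i)=\sum_i\frac{\Phi((i+2)h)-\Phi((i-2)h)}{4h}\operatorname{tent}(x/h-i).$$

This is a weighted average of $f$ over $[x-3h,x+3h]$. The filled graph of $f$ attains that value within the same interval. □

### 3.4 Finding an NE in SC+SS games is hard

We first put the source problem in a convenient form. For powers of two $T,Q\ge4$, a *label* is an integer $u\in[0,TQ)$. Its *time* is $t(u)=\lfloor u/Q\rfloor$.

**Lemma 6** *Given a UniqueEOPL instance, in polynomial time we can either solve it or construct the following: numbers $T,Q\le2^{\mathrm{poly}(n)}$, a shallow circuit recognizing a set of* active *labels, an active label $u_0$ of time 0, and shallow circuits giving each active $u$ two integers $u^-,u^+$ of times $t(u)-1,\ t(u)+1$.*

*The differences $u-u^-$ and $u^+-u$ belong to an explicit polynomial-size subset of $[Q/2,3Q/2]$. Each of the following yields a solution in polynomial time:*

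1. *an active $u$ with $u^+$ inactive;*
2. *an active $u$ of positive time with $u^-$ inactive;*
3. *two distinct active labels of the same time.*

Appendix B contains the proof.

The *class* of an active label is $(t(u)\bmod16,\ u-u^-,\ u^+-u)$. There are $m=\mathrm{poly}(n)$ possible classes. We build one curve per class, and add a small positive constant to their sum.

Each curve is zero by default. For each of its active labels $u$, it makes a negative excursion from near $u^-$ to near $u^+$. In a short *gap* just before $u$, the excursion is its only branch. The ends of each excursion fall in the gaps of the neighboring labels, where another curve keeps the sum negative. So the sum can vanish only where the chain of labels breaks.

Each excursion also creates an unwanted positive peak, which the next excursion must cancel. Lemma 5 provides only functions of integral zero. We pay for the cancellation by letting the peaks grow slowly with time.

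**Setting the parameters.** Let

$$\rho=\frac1{128T},\qquad\kappa=\frac1{512Q},\qquad\gamma=\kappa\rho,\qquad\beta=\frac{\rho^2}{192Q},\qquad\zeta=\frac\beta{2m},$$

$$\omega_t=\frac18+3\rho t,\qquad J_t=\frac{\omega_t^2}{2\kappa},\qquad D_t=\frac{(\omega_t-2\rho)^2}{2(\kappa+2\gamma)} .$$

For $0\le t<T$ we have $1/8\le\omega_t<19/128$ and $4Q\le J_t<6Q$. Since $\omega_t-2\rho=\omega_{t-1}+\rho$ and $(1+\rho/\omega_{t-1})^2\ge1+2\rho$,

$$D_t\ge J_{t-1}.\tag{2}$$

The *gap* of an active label $u$ is the open interval $(u-\omega_{t(u)},u)$. The following numbers depend only on the class $j$ of $u$:

$$A_j=u-u^--\tfrac1{16},\qquad B_j=u^+-u^--\tfrac18,\qquad b_j=\frac{(\rho/4)^2}{2B_j}.$$

Note that $B_j<3Q$, that $2\beta\le b_j\le\rho/4$, and that $2\beta\le\kappa$.

**Defining the curves.** Let $\operatorname{hook}_{a,b,L}(y)$ equal $-(y+a)$ on $(-a,0)$, equal $L$ on $(0,b)$, and vanish elsewhere. Its integral is zero if $a^2=2bL$. Let

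$$\chi_t(s)=(-s-\rho)\,\mathbf 1[-\omega_t+\rho<s<-\rho]\;-\;D_t\,\mathbf 1[-\gamma<s+\tfrac1{16}<\kappa+\gamma],$$

which also has integral zero. With sums over the active labels $u$ of class $j$, define

$$f_j(y)=\sum_u\operatorname{hook}_{\rho/4,\,b_j,\,B_j}(y-u+b_j),$$
$$g_j(y)=\sum_u\operatorname{hook}_{\omega_{t(u)},\,\kappa,\,J_{t(u)}}(y-u),\qquad h_j(x)=\sum_u\chi_{t(u)}(x-u).$$

Each summand has integral zero and is supported within distance $1/4$ of its label. So each antiderivative is found by rounding to the nearest label, testing activity and class, and evaluating a piecewise quadratic whose parameters are polynomials in $t(u)$. Lemma 5 applies to all three functions.

Let $I$ be the identity, clamped outside $[-(T+20)Q,(T+20)Q]$, and let

$$H_j(d)=-A_j\bigl(1-\operatorname{step}(d+\zeta)\bigr)-\min(6Q,\max(0,d)).$$

Our *ideal curve* and interval are

$$E=\beta+\sum_j\Bigl[\bigl((I\triangleright f_j)-(I\triangleright g_j)+h_j\bigr)\triangleright H_j\Bigr],\qquad x_-=u_0-\tfrac1{16},\qquad x_+=(T+2)Q .$$

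A run at $x\in[x_-,x_+]$ never reaches the clamped part of $I$. It has output $z=\beta+\sum_jd_j$, where for each class

$$x_j\in y_j+f_j(y_j),\qquad x_j\in y_j'+g_j(y'_j),$$
$$d_j\in y_j-y_j'+h_j(x_j),\qquad x\in x_j+H_j(d_j).\tag{3}$$

Class $j$ *touches* an active label of that class if the label is within $1/2$ of $x$, $x_j$, $y_j$ or $y_j'$. If it touches none, then $d_j=0$.

**Lemma 7** *Suppose that class $j$ touches exactly one label $u$, of time $t$. Then one of the following holds.*

- *Flat: $-\zeta\le d_j\le0$.*
- *Peak: $x\in[u,u+\kappa]$ and $0\le d_j\le J_t$.*
- *Side: $d_j<0$, and $x$ lies in $(u^--\omega_{t-1},u^-)$ or in $(u^+-\omega_{t+1},u^+)$.*
- *Low: $d_j\le-2\beta$ and $u^--\frac14<x<u^+$. If also $x\in[u^-,u^-+\kappa]$, then $d_j\le-2\beta-J_{t-1}$.*

*If $x$ is in the gap of $u$, then the class is low.*

**Proof** Write $s=x_j-u$, $y=y_j-u$, $y'=y_j'-u$ and $d=d_j$. The last condition of (3) gives:

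- $x=x_j-d$ if $0\le d\le6Q$;
- $x=x_j$ if $-\zeta<d\le0$;
- $x\in[x_j-A_j,x_j]$ if $d=-\zeta$;
- $x=x_j-A_j$ if $d<-\zeta$.

(a) Suppose that $s\le-\omega_t$. Then $y=s$ and $h_j=0$. If $s<-\omega_t$, then $y'=s$ and $d=0$. If $s=-\omega_t$, then $y'\in[-\omega_t,0]$, so $d\le0$. Either the class is flat, or $x=u^-+\frac1{16}-\omega_t$, which is a side. In both cases $x\le u-\omega_t$.

(b) Suppose that $-\omega_t<s<0$. Then $y'=0$ and $y\le-b_j$. If $s>-\rho$, then $h_j=0$ and $d\le-b_j$. If $s\le-\rho$, then $y=s$ and $d\in s+\chi_t(s)$, so $d\le-\rho$.

Thus $d\le-2\beta$ and $x=u^-+\frac1{16}+s$. If $x\in[u^-,u^-+\kappa]$, then $d=-\rho-D_t$. By (2), the class is low.

(c) Suppose that $s\ge0$, so that $h_j=0$. Either $y=s$, or $y\in[-b_j,0]$ and $s\le B_j$. Either $y'=s\ge\kappa$, or $y'\in[0,\kappa]$ and $0\le s-y'\le J_t$.

First let $y=s$. If $y'=s$, the class is flat with $x\ge u$. Otherwise $d=s-y'$ and $x=u+y'$, which is a peak.

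Now let $y\in[-b_j,0]$. Since $s\le B_j<J_t$, we have $y'=0$ or $y'\ge\kappa$. There are three possibilities.

- If $y'\ge\kappa$ or $y=-b_j$, then $d\le-2\beta$ and $x\in[u^-+\frac1{16},u^+-\frac1{16}]$. The class is low.
- If $y=y'=0$, the class is flat with $x\ge u$.
- Otherwise $y'=0$, $-b_j<y<0$ and $s=B_j+y$. If $d\ge-\zeta$, the class is flat with $x>u$. If not, $x=u^+-\frac1{16}+y$, which is a side.

In every case other than low, $x$ lies outside the gap of $u$. □

**Lemma 8** *A zero run of the ideal curve yields a UniqueEOPL solution in polynomial time.*

**Proof** List $u_0$ and all touched labels. For each of these labels $u$, also list $u^+$, and list $u^-$ if $t(u)>0$. If a listed integer is not an active label, or two distinct ones have the same time, Lemma 6 gives a solution. Assume that neither happens. We derive a contradiction.

The numbers $x,y_j,y_j'$ are within $6Q$ of $x_j$. Labels of one class with different times are more than $15Q$ apart. So each class touches at most one label, and Lemma 7 applies. We count a class that touches none as flat.

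Suppose that some class is low, with label $v$. If no class is a peak, then $\sum_jd_j\le-2\beta$. Otherwise exactly one class is a peak, since its label must be $u=\lfloor x\rfloor$. From $v^--\frac14<x<v^+$ we get $v^-\le u<v^+$. Listed labels have distinct times and $u\neq v$, so $u=v^-$. The two classes together contribute at most

$$J_{t(u)}-2\beta-J_{t(v)-1}=-2\beta,$$

and every other class contributes at most 0. In either case $z<0$. Then (1) forces $x=x_+$, contradicting $x<v^+$.

So no class is low, and $x$ lies in the gap of no active label. In particular $x\ne x_-$. There is also no side. A side lies in the gap of a listed label, except for the left side of $u_0$, which lies below $x_-$. Hence every $d_j\ge-\zeta$, and $z\ge\beta-m\zeta>0$. This contradicts (1). □

**Proof of Theorem 1** Replace $I,f_j,g_j,h_j,H_j$ by η-approximations, with $\eta=2^{-\mathrm{poly}(n)}$ chosen below. By Theorem 2 and Lemma 5, this takes time $n^{O(\log n)}$. Lemma 1 turns the resulting expression into a two-action polymatrix game on a tree of maximum degree three.

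Any equilibrium gives a zero run. In it, the input-output pair of each of the $O(m)$ replaced functions is within η of a segment of the true graph. Cut the graphs into segments at half-integer abscissas as well as at their corners. We can then find such a segment in polynomial time by inspecting the nearest labels.

Require each pair to lie on its segment, and impose the linear relations of a run and the alternative of (1) that holds. This is a linear system whose bit size is polynomial in $n$ and independent of η. Our run violates it by at most $2^{\mathrm{poly}(n)}\eta$.

For small enough η, Fact 1 gives a zero run of the ideal curve, and Lemma 8 gives a solution. This proves (a). Lemma 2 then gives (b). □

### 3.5 SC games and SS games

Both types of player are needed for hardness. For SC games, a pure NE can be found in polynomial time on any graph [1, Theorem 2]. On a tree, the standard device of reversing one side of the bipartition handles SS games.

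**Proposition 1** *Every SS α-IDS game on a tree has a pure NE, computable in polynomial time.*

**Proof** Let $(U,U')$ be the bipartition. Start with nobody in $U$ investing and everybody in $U'$ investing, and let players make strictly improving switches. Inductively, the risks of players in $U$ only rise, and those of players in $U'$ only fall. So no player switches twice. □

We leave open whether Theorem 2 can be achieved in time polynomial in $b$. That would make the reductions of Theorem 1 polynomial.

## A Proof of the Cleaning Lemma

Each round uses three shears to halve the width of every whisker, while multiplying its tiny height by 16.

Let $w_s=2w/2^s$, and let $r=O(\log(1/\varepsilon))$ be the least integer with $w_r\le\varepsilon$. Put $\eta=\varepsilon16^{-r}/1000$ and $\eta_s=16^s\eta$. Start with an η-approximation of $\Gamma^*$, and follow each of its points through the shears.

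Call a point *near* if its initial height differs by less than $c/2$ from some $y_0\in Y$. We show that it has a fixed crossing $(x_0,y_0)$ such that, after $s$ rounds,

$$\bigl(|x-x_0|\le w_s\ \text{ and }\ |y-y_0|\le\eta_s\bigr)\qquad\text{or}\qquad|x-x_0|\le(1+s/r)\eta.\tag{4}$$

This holds for $s=0$ by hypothesis.

**The shears.** Define three odd functions by their values on $[0,\infty)$.

- $\psi_1(v)=v$ on $[0,2]$. It falls linearly to 0 at 14, and then vanishes.
- $\psi_2(v)=3v$ on $[0,3]$, and it vanishes afterwards.
- $\psi_3(v)=v/4$ on $[0,8]$. It falls linearly to 0 at 14, and then vanishes.

The function $\psi_3$ is $\frac13$-Lipschitz, and $\psi_3(v+3\psi_1(v))=\psi_1(v)$ for all $v$.

In the coordinates $a=(x-x_0)/w_s$ and $v=(y-y_0)/\eta_s$, the next round performs

$$a_1=a+\psi_1(v)+e_1,\qquad v_1=v+\psi_2(a_1)+e_2,\qquad a_2=a_1-\psi_3(v_1)+e_3,$$

where the $e_i$ are implementation errors.

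To implement it, replace each $\psi_i$ by a step function with $O(1)$ steps that is within $1/200$ of it and vanishes outside its support. Repeat the rescaled $\psi_1$ and $\psi_3$ around every point of $Y$, and the rescaled $\psi_2$ around every point of $X$. Within each shear the copies have disjoint supports, since $14\eta_s<c/2$ and $3w_s\le6w$.

Each shear is thus a linear combination of $O(1)$ staircases with at most $M$ steps. Accuracy $\varepsilon^{O(1)}$ for these staircases ensures that $|e_i|\le1/100$, where for $e_2$ we require $|a_1|\le5/2$. It also ensures that a horizontal shear moves a point by at most $\eta/(2r)$ if its height is more than $14.5\eta_s$ from $Y$.

**The first alternative of (4).** Here $|a|,|v|\le1$. So $|a_1|\le2.01$, and $v_1=4v+3a+3e_1+e_2$ satisfies $|v_1|<8$. Therefore
$$a_2=(a+e_1-e_2)/4+e_3,$$
and $|a_2|<1/2$. The first alternative holds for $s+1$.

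**The second alternative of (4).** Here $|a|\le1/100$. So $v_1$ is within $0.07$ of $v+3\psi_1(v)$, and $|a_2|<0.06$. If $|v|\le15$, then $|v_1|<16$, and the first alternative holds for $s+1$. If $|v|>15$, then $|v_1|>14.9$. The two horizontal shears then move the point by at most $\eta/r$ in total, and the second alternative persists.

**Conclusion.** Over all rounds, any point moves vertically by at most $\sum_{s<r}10\eta_s<\eta_r=\varepsilon/1000$. A near point therefore stays in its strip. By (4), it ends within ε of the vertical segment of Γ at $x_0$.

Every other point starts within η of Γ and stays more than $14.5\eta_s$ from $Y$ in each round. It moves horizontally by at most η in total, so it also ends within ε of Γ.

The argument uses only horizontal and vertical shears, so it also applies with the axes exchanged. □

## B Proof of Lemma 6

We use the standard ideas of subdividing edges by potential and of storing a computation one gate at a time.

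**States.** Call $v$ *good* if $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))>V(v)$. If $\mathbf 0$ is not good, it is a solution, so assume that it is good. A *state* is a pair $e=(\tau,v)$ with $v$ good and $V(v)\le\tau<V(S(v))$.

Let $\operatorname{next}(e)$ be $(\tau+1,v)$ if $\tau+1<V(S(v))$, and $(\tau+1,S(v))$ otherwise. For $\tau>0$, let $\operatorname{prev}(e)$ be $(\tau-1,v)$ if $\tau>V(v)$, and $(\tau-1,P(v))$ otherwise. For $\tau=0$, let $\operatorname{prev}(e)=e$. We have three facts.

(i) If $\operatorname{next}(e)$ is a state, then $\operatorname{prev}(\operatorname{next}(e))=e$. If it is not, then $S(v)$ is not good, and $S(v)$ is a solution of type U1 or UV1. This includes the case $S(S(v))=S(v)$, because then $P(S(S(v)))=v\ne S(v)$.

(ii) Let $\tau>0$. Then $\operatorname{prev}(e)$ is a state with $\operatorname{next}(\operatorname{prev}(e))=e$, unless $v$ is a solution of type UV2 or $P(v)$ is one of type UV1. This is clear if $\tau>V(v)$. If $\tau=V(v)$, then $v\neq\mathbf 0$, and excluding those solutions gives $S(P(v))=v$ with $P(v)$ good.

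(iii) Two distinct states with the same τ give a solution of type UV3.

**Labels.** Fix a circuit that tests whether a pair is a state, and computes next and prev. The *record* of a pair lists the inputs and gate values of this circuit in topological order. Pad it to a length $\ell\geq2$ that is a power of two.

Let $Q=2^{2\ell}$, and let $T$ be $2\ell$ times a power of two exceeding all values of $V$. Write a label as $u=(2\ell\tau+i)Q+z$, with $0\le i<2\ell$, and view $z$ as two registers of $\ell$ bits.

The label is *active* if register $\tau\bmod2$ holds the record of a state $e=(\tau,v)$, and the other register holds the following, padded with zeros:

- the first $\ell-i$ bits of the record of $\operatorname{prev}(e)$, if $i\le\ell$;
- the first $i-\ell$ bits of the record of $\operatorname{next}(e)$, if $i\ge\ell$.

All gates can be checked in parallel, so a shallow circuit decides activity. Each pair $(e,i)$ has exactly one active label. Let $u_0$ be that of $((0,\mathbf 0),0)$.

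**Neighbors.** To obtain $u^+$, increase the time by one and fill the other register by the rule for $i+1$, allowing $i+1=2\ell$. To obtain $u^-$, decrease the time by one. If $i>0$, use the rule for $i-1$. If $i=0$, clear the last bit of register $\tau\bmod2$.

At most one bit of $z$ changes, and its new value is determined by at most one gate applied to stored bits. So these maps have shallow circuits. The differences lie in $Q+\{0,\pm1,\pm2,\pm4,\dots,\pm Q/2\}$.

The neighbors of an active label are active, except possibly when τ changes. There, an inactive $u^+$ gives a solution by (i), and an inactive $u^-$ with $t(u)>0$ gives one by (ii). Two distinct active labels of the same time contain distinct states with the same τ, so (iii) applies. □
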